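# A Universal Compiler for the Privacy of the Analyst

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwork, Naor and Vadhan asked whether every differentially private mechanism can be made to hide analysts' queries from one another, and whether this protection can survive collusion. We give two compilers that address these questions. Each takes any interactive $(\varepsilon,\delta)$-differentially private mechanism on $n$-row databases over a finite universe, with $\delta$ sufficiently small, and offers it to exponentially many adaptive analysts. Each analyst's view is indistinguishable, in the sense of differential privacy, from a session with a dedicated copy of the mechanism.**

**The first compiler hides from each analyst everything the others ask, under any interleaving. Its total privacy loss for the data is $\tilde O(\varepsilon\sqrt n)$, and the factor $\sqrt n$ is optimal. The second also hides each analyst's whole session from the coalition of all the others. Its total loss is $\tilde O(\varepsilon n^{5/6})$, provided that at most $n^{2/3}$ sessions are open at once.**

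**These bounds apply when they are at most 1, with a constant privacy parameter for the analysts. They suppress polylogarithmic factors, including those in the universe size and the length of the interaction. Both compilers take time exponential in $n$.**

***Keywords*—differential privacy; analyst privacy; composition; collusion**

## I. Introduction

Suppose that a curator wants to offer an $\varepsilon$-differentially private mechanism $M$ [2] to $k$ analysts. The obvious solution gives each analyst an independent copy. No analyst then learns anything about the others, but the privacy loss for the data grows as $\varepsilon\sqrt k$ [3], [4]. Useful mechanisms on $n$ rows have $\varepsilon\gtrsim 1/n$, so this serves at most about $n^2$ analysts.

For particular kinds of queries, shared state raises the limit from quadratic to exponential [3], [5], [6], [7]. Dwork, Naor and Vadhan [1] proved that state is necessary for this. They also observed that state carries information from one analyst to another. For counting queries they gave a mechanism with *many-to-one* analyst privacy, in which a single analyst learns little about the queries of all the others.

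Their mechanism nests two copies of Private Multiplicative Weights (PMW). It needs the outer copy to conceal which approximately correct oracle it is consulting, and they showed that differential privacy does not imply this property. Moreover, the output of a general mechanism may be a classifier or a selected item, with no true answer for an oracle to approximate.

They therefore asked for a method that applies to every mechanism. They also asked for *one-to-many* privacy, in which one analyst's queries are hidden from all the other analysts together. We give a general method, and then extend it to one-to-many privacy under a bound on concurrency.

### A. Our Results

Let $\mathcal U$ be the data universe. In this overview the analysts' privacy parameter is a small constant, $\delta$ is much smaller than $\varepsilon/k$, and the total loss is at most 1. The notation $\tilde O$ hides polylogarithmic factors in $n$, $|\mathcal U|$, $1/\varepsilon$, the length of the interaction and the inverse failure probabilities.

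*Every Mechanism Can Be Coordinated:* For any interactive $(\varepsilon,\delta)$-differentially private $M$ and any $c\ge1$, we construct a curator with two properties (Theorem II.3).

- The joint view of all $k$ analysts is differentially private for the data, with loss $\tilde O(\varepsilon\sqrt{cn})$.
- To any fixed set of $c$ analysts, the curator is indistinguishable from $c$ independent copies of $M$, whatever the other analysts do.

The second property gives many-to-one privacy and carries over the accuracy guarantees of $M$. Analysts may choose different mechanisms adaptively and interleave their sessions in any order. So this is also a composition theorem: with coordinated noise, the factor $\sqrt k$ essentially stops growing at $k\approx n$. The factor $\sqrt{cn}$ is necessary (Proposition II.9).

*Every Mechanism Can Resist Collusion:* A second curator has both properties, with loss $\tilde O(\varepsilon\sqrt c\,n^{5/6})$, and also has one-to-many privacy (Theorem III.2). The total number of sessions can again be exponential, but this bound requires that at most $n^{2/3}$ be open at once. Accuracy and privacy both hold against adaptive colluding analysts.

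*Consequences:* Take $c=1$ and total loss 1. The last column assumes the bound on concurrency.

| Mechanism offered to each analyst | Many-to-one privacy | Many-to-one and one-to-many privacy |
|---|---|---|
| Any $(1,\delta)$-private mechanism, run on $m$ random rows | $n=\tilde O(m^2)$ rows suffice | $n=\tilde O(m^6)$ rows suffice |
| Exponentially many counting queries | error $\tilde O(n^{-1/4})$ | error $\tilde O(n^{-1/12})$ |
| $T$ queries of sensitivity $1/n$ | error $\tilde O(\sqrt T\,n^{-1/2})$ | error $\tilde O(\sqrt T\,n^{-1/6})$ |

The first row holds because sampling $m$ of $n$ rows without replacement turns $(1,\delta)$-privacy into $(2m/n,\delta m/n)$-privacy [26]. The second compiles PMW, whose error is $\tilde O((\varepsilon n)^{-1/2})$ [7]. The third compiles independent noise, whose error is $\tilde O(\sqrt T/(\varepsilon n))$ [3].

*Additional Related Work:* The rate $n^{-1/4}$ for counting queries is that of [1], and Cohen et al. [9] recently proved it optimal under many-to-one privacy. Our first compiler thus matches the best special-purpose mechanism, up to logarithmic factors.

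Hsu, Roth and Ullman [8] achieve one-to-many privacy with error $\tilde O(n^{-1/3})$ for linear queries submitted in one batch. Their online mechanism protects a single query, needs the query sequence to be fixed in advance, and has error $\tilde O(n^{-1/10})$ for low-sensitivity queries. Concurrent composition theorems [10] concern mechanisms with independent coins. Lossless multiple release [11] correlates releases of one statistic at different privacy levels.

Our first construction uses several known ideas. Bounding the total progress by $n\log|\mathcal U|$ follows the median mechanism [6] and [3]. The prediction rule is the specialists rule [12], and exponentially growing weights appear in online covering [13]. Claim II.7 is a standard Hellinger martingale bound (see [14]). Revealing a value through weak signals is the idea behind stochastic localization [15].

The second construction follows [8] in sampling analyst-private hypotheses and treating poorly served analysts separately. It also uses lazy resampling from private online learning [16], the billboard argument [17], and differential privacy as a shield for an algorithm's own randomness [18]. Its growing panels resemble the growing datasets of private everlasting prediction [19]. Other borrowed tools are credited where they are used.

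## II. The Power of Coordination

### A. Model and Statement

Databases come from a finite set $X$ with a symmetric adjacency relation. Put $H=\max\{1,\ln|X|\}$. The main example is $X=\mathcal U^n$, where adjacent databases differ in one row and $H=n\ln|\mathcal U|$.

An *interactive mechanism* $M$ holds a database and may keep state. In each *turn* it receives a message and replies with one bit, written $\pm1$. Longer answers are fetched over several turns.

A *curator* is an interactive mechanism whose messages carry one of $k$ IDs. It runs for at most $t\ge k$ turns. The turns with a given ID form a *session*. Unless stated otherwise, an adversary controls all IDs, adapts to all replies, and may know the database.

**Definition II.1.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(F)\le e^\varepsilon P'(F)+\delta$ and $P'(F)\le e^\varepsilon P(F)+\delta$ for all events $F$. An interactive mechanism is *$(\varepsilon,\delta)$-differentially private* if every adversary has $(\varepsilon,\delta)$-indistinguishable views on adjacent databases.

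It suffices to compile a single mechanism $M$. Its first message can name any $(\varepsilon,\delta)$-private mechanism, which $M$ then runs.

**Definition II.2.** An *ideal curator* for a set $I$ of IDs answers each ID in $I$ with an independent copy of $M(x)$. It answers the other IDs by any procedure that sees $x$ and all messages and replies, but not the coins of these copies.

A curator is *$(c,\varepsilon',\beta)$-faithful* to $M$ if, for every $x$ and every $I$ with $|I|\le c$, there is an ideal curator for $I$ such that every adversary has $(\varepsilon',\beta)$-indistinguishable views of the two.

For $\varepsilon'\le1$, faithfulness has two consequences.

*Many-to-one privacy:* Suppose a coalition controls $I$ and the schedule, and sees only its own replies. With an ideal curator its view does not depend on the other analysts. With the real curator, any two strategies of the other analysts therefore give $(2\varepsilon',4\beta)$-indistinguishable views. For $c=1$ this is the analyst privacy of [1].

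*Accuracy:* Suppose the transcript of $M(x)$ has some property with probability at least $1-\beta_0$ against every analyst. Then each real session has that property with probability at least $1-e^{\varepsilon'}\beta_0-\beta$, even if all analysts collude.

**Theorem II.3.** *There is a universal constant $C$ such that the following holds. Let $M$ be $(\varepsilon,\delta)$-differentially private, let $c\ge1$, $0<\varepsilon'\le1$ and $0<\beta\le1/2$, and put $u=\ln(100k/\beta)$. Suppose that*
$$\varepsilon^*:=C\,\varepsilon\,\sqrt{c(H+u)}\;u^{5/2}/\varepsilon'\le1 .$$
*Then there is a curator for $k$ IDs that is $(c,\varepsilon',\beta)$-faithful to $M$ and $(\varepsilon^*,\beta+3k\delta/\varepsilon)$-differentially private.*

The bound does not depend on the lengths of the sessions.

The main difficulty is concurrency. A natural plan serves each session from a public hypothesis until its error becomes noticeable, and then charges the correction to progress in learning $x$. But exponentially many sessions can each accumulate a little error under each of many successive hypotheses. They then all need correction, at a time when there is nothing left to learn from them. Our curator instead learns from every session at a rate that grows exponentially with that session's error.

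### B. From Mechanisms to Drifts

This subsection serves both compilers. We assume $u\ge\ln(100k/\beta)$ and $\varepsilon\le\varepsilon'/(20u)$, as the hypotheses of both theorems imply. Put
$$\eta=\varepsilon/4,\qquad D=10\varepsilon\sqrt u,\qquad \gamma=\frac{\varepsilon'}{6\sqrt{cu}} .$$

Consider two processes $P,P'$ that generate a finite history by successive random draws. For the $r$th draw, let
$$\ell_r(y)=\ln\frac{P(y\mid\text{past})}{P'(y\mid\text{past})}.$$
We take $\ell_r=0$ when the two processes use the same rule. On a given history, a family of draws *costs at most $v$* if
$$\sum_r\mathbb E_P[\ell_r^2\mid\text{past}]\le v\qquad\text{and}\qquad\max_{r,y}\ell_r(y)^2\le v/u .$$
Costs of disjoint families add. The next lemma is a form of advanced composition [3].

**Lemma II.4.** *Suppose that, except with probability $\delta_1$ under $P$, all the draws together cost at most $v\le u$. Then $P(F)\le e^{3\sqrt{uv}}P'(F)+\delta_1+e^{-u}$ for every event $F$.*

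*Proof:* Stop just before the first draw that would violate the cost bound, and put $\theta=\sqrt{u/v}\ge1$. We use $e^y\le1+y+y^2$ for $|y|\le1$. Conditionally on the past, $\mathbb E e^{-\ell_r}=1$ gives $\mathbb E\ell_r\le\mathbb E\ell_r^2$. Hence $\mathbb Ee^{\theta\ell_r}\le\exp(2\theta^2\mathbb E\ell_r^2)$.

So $\exp(\theta\sum\ell_r-2\theta^2\sum\mathbb E\ell_r^2)$ is a supermartingale. Except with probability $\delta_1+e^{-u}$, the process is never stopped and its log-likelihood ratio is at most $2\theta v+u/\theta=3\sqrt{uv}$. ∎

For a $\pm1$ draw whose two means $a,a'$ lie in $[-\frac12,\frac12]$, we have
$$|\ell_r|\le2|a-a'|.\tag{1}$$

*Slowing the mechanism down:* Let $s$ be the least odd integer that is at least $2\eta^{-2}\ln(10t/\beta)$. The mechanism $M^\circ$ runs $M$ and replaces each reply $b$ by $s$ independent signs of mean $\eta b$. It is $(\varepsilon,\delta)$-private, since an adversary could generate these signs itself. By Hoeffding's inequality, majorities recover $t$ replies correctly except with probability $\beta/10$.

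Call the emission of one sign a *step*. Every sign sequence has positive probability on every database. So at step $r$, for every $z\in X$, we can define the *drift* $\mu_r(z)\in[-\eta,\eta]$. It is the conditional mean of the next sign of $M^\circ(z)$, given the messages and earlier signs of the current session.

Within a session, $\mu(z)$ denotes the vector of these drifts, and $\|\cdot\|$ is the Euclidean norm.

**Lemma II.5.** *Let $x,x'$ be adjacent. When any adversary interacts with $M^\circ(x)$, we have $\|\mu(x)-\mu(x')\|\le D$ except with probability $2e^{-u}+\delta/\varepsilon$.*

*Proof:* Let $P,P'$ be the laws of the view on $x,x'$. Let $Z_r$ be the ratio $P'/P$ after $r$ steps. It is a martingale under $P$. With $\Delta_r=\mu_r(x)-\mu_r(x')$, its conditional variance is $Z_{r-1}^2\Delta_r^2/(1-\mu_r(x)^2)$.

Stop when $|Z_r-1|>4\varepsilon$. Let $F_+$ and $F_-$ be the events of stopping above and below 1. Privacy gives
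$$(1+4\varepsilon)P(F_+)\le(1+2\varepsilon)P(F_+)+\delta,\qquad P(F_-)\le(1+2\varepsilon)(1-4\varepsilon)P(F_-)+\delta .$$
So we stop with probability at most $\delta/\varepsilon$.

Since $|\Delta_r|\le\varepsilon/2$, the stopped martingale stays within $5\varepsilon$ of 1. Thus $\Phi_r=50\varepsilon^2-(Z_r-1)^2$ lies in $[25\varepsilon^2,50\varepsilon^2]$. Before stopping, the conditional variance is at least $\Delta_r^2/2$, so
$$\mathbb E[\Phi_r\mid\text{past}]\le\Phi_{r-1}\exp\big(-\Delta_r^2/(100\varepsilon^2)\big).$$
The stopped sum therefore satisfies $\mathbb E\exp\big(\sum\Delta_r^2/(100\varepsilon^2)\big)\le2$. Markov's inequality finishes the proof. ∎

Both of our curators answer a turn by drawing $s$ signs and returning their majority. The sign at step $r$ has some mean $\nu_r\in[-\eta,\eta]$, computed from $x$ and the history.

The *$I$-hybrid* is the same curator, except that signs in the sessions of $I$ are drawn with mean $\mu_r(x)$. The real curator is the case $I=\emptyset$. We call the curator *close* if, for every $x$, every adversary and every hybrid, all sessions satisfy $\|\nu-\mu(x)\|\le\gamma$ except with probability $\beta/(100k)$.

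**Proposition II.6.** *A close curator is $(c,\varepsilon',\beta)$-faithful. Moreover, for adjacent $x,x'$, in the real execution on $x$,*
$$\|\mu(x)-\mu(x')\|\le D\quad\text{in every session,}\tag{2}$$
*except with probability $\beta/10+3k\delta/\varepsilon$.*

*Proof:* Let $|I|\le c$, and compare the real curator with the $I$-hybrid, in either order. By (1), each step has $\ell_r^2\le\varepsilon^2\le4c\gamma^2/u$. So the cost is at most $4c\gamma^2$, except with probability $\beta/(100k)$. By Lemma II.4, the complete histories are $(\varepsilon',\beta/(50k))$-indistinguishable.

In the hybrid, the signs of the sessions in $I$ can equivalently be generated by independent copies of $M^\circ(x)$. Returning the underlying replies of $M$ in place of the majorities gives an ideal curator. This changes the execution with probability at most $\beta/10$, which proves faithfulness.

In the $\{i\}$-hybrid, the rest of the system is an adversary for one copy of $M^\circ(x)$, so Lemma II.5 applies. Hence (2) fails for session $i$ of the real execution with probability at most $e(2e^{-u}+\delta/\varepsilon)+\beta/(50k)$. Sum over $i$. ∎

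### C. The Coordinating Curator

*Proof of Theorem II.3:* Put $g=\gamma/2$ and $\lambda=u/g$. For large $C$, the hypothesis gives $\lambda D\le1/2$. In particular $2\eta\le1/(2\lambda)\le g$.

The curator keeps a distribution $\pi$ on $X$, initially uniform. At step $r$ it does the following.

1. For every $z\in X$, let $d_r(z)=\|\mu(z)-q\|$, taken over the *earlier* steps of the current session. Here $q$ is the vector of past predictions from item 2. Set
$$p_r(z)=\min\{1,\;e^{\lambda(d_r(z)-g)}\}.$$
2. Compute the prediction and the corrected drifts
$$q_r=\frac{\sum_z\pi(z)p_r(z)\mu_r(z)}{\sum_z\pi(z)p_r(z)},\qquad \nu_r(z)=q_r+p_r(z)\big(\mu_r(z)-q_r\big).$$
3. Draw the sign $\sigma_r$ with mean $\nu_r(x)$.
4. Multiply each $\pi(z)$ by $(1+\sigma_r\nu_r(z))/(1+\sigma_rq_r)$.

The choice of $q_r$ gives $\sum_z\pi(z)\nu_r(z)=q_r$, so $\pi$ remains a probability distribution. The database is used only in item 3. Everything else is a function of the messages and signs.

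*Faithfulness:* Once $d_r(x)\ge g$, we have $\nu_r(x)=\mu_r(x)$ for the rest of the session. Before then, $|\nu_r(x)-\mu_r(x)|\le|q_r-\mu_r(x)|\le2\eta$. So on every history, each session has $\|\nu(x)-\mu(x)\|\le g+2\eta\le\gamma$. The curator is close, and Proposition II.6 applies.

*Privacy of the data:* Write $p_r=p_r(x)$. The total size of the corrections, over all sessions, is
$$J=\sum_r(\nu_r(x)-q_r)^2=\sum_rp_r^2\,(\mu_r(x)-q_r)^2 .$$

**Claim II.7.** *Except with probability $e^{-u}$, we have $J\le4H+8u$.*

*Proof:* Two distributions at total variation distance $\tau$ have Hellinger affinity at most $\sqrt{1-\tau^2}$. Therefore
$$\mathbb E\left[\sqrt{\frac{1+\sigma_rq_r}{1+\sigma_r\nu_r(x)}}\;\middle|\;\text{past}\right]\le\exp\big(-(\nu_r(x)-q_r)^2/8\big).$$
The product of these square roots is $\sqrt{\pi_{\rm initial}(x)/\pi_{\rm final}(x)}\ge e^{-H/2}$. It follows that $\mathbb E\,e^{J/8-H/2}\le1$, and Markov's inequality applies. ∎

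Weights never decrease within a session. Let $\bar p_i$ be the last weight $p_r$ of session $i$, or 0 if the session is empty. The next claim shows that a large weight must have been paid for by corrections.

**Claim II.8.** *On every history, $\sum_i\bar p_i^{\,2}\le1+30\lambda^2J/u$.*

*Proof:* Sessions with $\bar p_i^{\,2}\le e^{-u}$ contribute at most 1 in total. For any other session, put $\bar d=g+(\ln\bar p_i)/\lambda>g/2$. Its distance $\|\mu(x)-q\|$ reaches at least $\bar d$.

The steps with $p_r<\bar p_i/e$ form a prefix of the session. After this prefix the distance is at most $\bar d-1/\lambda+2\eta\le\bar d-1/(2\lambda)$. Over the remaining steps, therefore,
$$\sum(\mu_r(x)-q_r)^2\ge\bar d^{\,2}-\Big(\bar d-\frac1{2\lambda}\Big)^2\ge\frac{\bar d}{2\lambda}\ge\frac{u}{4\lambda^2}.$$
These steps have weight at least $\bar p_i/e$. So the session contributes at least $\bar p_i^{\,2}u/(4e^2\lambda^2)$ to $J$, and $4e^2<30$. ∎

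Now fix $x'$ adjacent to $x$, and evaluate both sets of drifts on the same history. Suppose (2) holds. The triangle inequality gives $|d_r(x)-d_r(x')|\le D$ at every step. Hence $p'_r=p_r(x')$ satisfies $p_r'\le2p_r$ and $|p_r-p_r'|\le2\lambda Dp_r$. We have
$$\nu_r(x)-\nu_r(x')=(p_r-p'_r)(\mu_r(x)-q_r)+p'_r(\mu_r(x)-\mu_r(x')).$$
Squaring, summing and using the two claims,
$$\sum_r(\nu_r(x)-\nu_r(x'))^2\le8\lambda^2D^2J+8D^2\sum_i\bar p_i^{\,2}=O\big(\lambda^2D^2(H+u)\big).$$
By (1), and since every $\ell_r^2\le\varepsilon^2$, the execution costs $v=O(c\,\varepsilon^2u^4(H+u)/\varepsilon'^2)$. This fails with probability at most $\beta/10+3k\delta/\varepsilon+e^{-u}$. For large $C$ we have $3\sqrt{uv}\le\varepsilon^*$, and Lemma II.4 proves the theorem. ∎

*Remarks and Extensions:* A standard reconstruction attack [24] shows that the factor $\sqrt{cn}$ is needed.

**Proposition II.9.** *Let $n$ be a power of two, $X=\{\pm1\}^n$ and $\varepsilon\ge50/\sqrt{cn}$. There is an $(\varepsilon,0)$-private $M$ such that no curator with $cn$ IDs and sufficiently many turns is both $(c,1,1/(400n))$-faithful and $(1,1/10)$-differentially private.*

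*Proof:* On input $h\in\{\pm1\}^n$, let $M$ return $\langle h,x\rangle$ plus two-sided geometric noise of variance at most $8/\varepsilon^2$, truncated far out in the tails. For each row $h$ of a Hadamard matrix, let $c$ analysts ask $h$. They average their answers and clip the result to $[-n,n]$.

By faithfulness, each result has mean squared error at most $9e/(c\varepsilon^2)+4n^2/(400n)\le n/50$. Inverting the matrix and rounding recovers 98% of the entries of $x$ in expectation. For uniform $x$, $(1,1/10)$-privacy allows at most 76%. ∎

Giving up faithfulness does not improve the exponent $1/2$. By [9, Corollary 1.9], $(O(1),1/n)$ data privacy together with $(O(1),1/n)$ many-to-one privacy forces error $\Omega(n^{-1/4})$ for online counting queries. This holds already with a universe, a set of analysts and a query sequence of polynomial size. An accuracy-preserving compiler with these guarantees and overhead $n^{1/2-\Omega(1)}$, applied to PMW, would violate that bound.

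## III. Privacy Against Collusion

The distribution $\pi$ above records individual sessions, and a large coalition may be able to read that record. We now make the shared state differentially private with respect to the sessions themselves.

### A. Model and Definitions

A session is *open* from its first turn until the scheduler closes it. After that it gets no more turns. A schedule has *concurrency $W$* if at most $W$ sessions are open at any time. As in [1], the adversary sets the schedule, so timing is not hidden.

**Definition III.1.** Fix a database and an ID $i$. An adversary controls the schedule and all the other IDs, and sees their replies. It does not see the messages or replies of session $i$. A curator has *$(\varepsilon',\beta)$ one-to-many privacy* if, in every such setting, any two adaptive strategies for analyst $i$ give the adversary $(\varepsilon',\beta)$-indistinguishable views.

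### B. The Collusion-Resistant Curator

**Theorem III.2.** *There are universal constants $C_0,C$ such that the following holds. Let $M$ be $(\varepsilon,\delta)$-differentially private, let $c\ge1$, $0<\varepsilon,\varepsilon'\le1$ and $0<\beta\le1/2$, and put $u=C_0\ln(t/(\varepsilon\beta))$. Suppose that*
$$\varepsilon^*:=C\,\varepsilon\left(\frac{\sqrt c\;H^{5/6}u^8}{\varepsilon'^{\,5/3}}+u^2\sqrt{HW}\right)\le1 .$$
*Then there is a curator for $k$ IDs and $t$ turns that, on schedules of concurrency $W$:*

- *is $(\varepsilon^*,\beta+3k\delta/\varepsilon)$-differentially private,*
- *is $(c,\varepsilon',\beta)$-faithful to $M$, and*
- *has $(\varepsilon',\beta)$ one-to-many privacy.*

We first describe the idea, ignoring logarithms. The curator serves sessions from a *panel* of $N$ databases drawn from a learned distribution. After about $B$ sessions have been served badly, it updates the distribution and draws a new panel. About $H$ updates suffice. Each session has influence $1/B$ on each of the $HN$ draws, so the sessions are hidden if $B\approx\sqrt{HN}$.

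A fixed panel, however, is a stateless mechanism. As the attack of [1] suggests, about $N^2$ sessions can identify its members. The analysts could then ask queries that defeat these particular members and teach the curator nothing.

We therefore shield each panel with a larger one. Panel $j$ serves only the $B_{j+1}$ sessions on which panel $j+1$ fails, so $N_j\approx\sqrt{B_{j+1}}$ suffices. The two conditions give $B_{j+1}\approx B_j^4/H^2$, which grows doubly exponentially once $B_1$ exceeds $H^{2/3}$. The top panel can then serve everyone, while the real database serves only $HB_1\approx H^{5/3}$ sessions.

The construction needs three tools. The first is a sparse vector test in the style of [7], [22]. Let $\mathrm{Test}(y)$ *fire* with probability $1/(1+e^{-uy})$. It *errs* if it fires when $y\le-1$, or fails to fire when $y\ge1$. Each test errs with probability at most $e^{-u}$.

**Lemma III.3.** *Consider a family of tests, with membership determined by the past. Except with probability $e^{-u}$, the following holds. If at most $m$ of them fire, and their arguments under $P$ and $P'$ differ by at most $\Delta\le1/u$, then the family costs at most $8u^2\Delta^2(m+u)$.*

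*Proof:* Let $h_r$ be the firing probability under $P$. Both outcomes have $|\ell_r|\le u\Delta$. The derivative of $\ln(1+e^{uy})$ is $u$ times the firing probability, and that probability changes by a factor of at most $e$ between the two arguments. So the non-firing outcome has $|\ell_r|\le e\,h_ru\Delta$. Thus $\mathbb E\ell_r^2\le4h_ru^2\Delta^2$.

Finally, $2^{-\#\text{firings}}\exp(\sum h_r/2)$ is a supermartingale. Hence $\sum h_r\le2(\#\text{firings}+u)$ except with probability $e^{-u}$. ∎

The second tool is an online robust mean, with weights similar to those of [20]. Vectors $y_1,\dots,y_N$ are revealed one coordinate at a time. At time $r$, distances are measured on the first $r$ coordinates. Let $f_l$ be the fraction of the vectors within $6\rho$ of $y_l$, and put $w_l=\max\{0,f_l-1/2\}$. The *$\rho$-robust mean* $a$ has coordinate
$$a_r=\sum_lw_l\,y_{l,r}\Big/\sum_lw_l ,$$
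or $a_r=0$ if all the weights vanish.

**Lemma III.4.** *Let $N\ge100$, and suppose a vector $b$ satisfies $\frac1N\sum_le^{-\|y_l-b\|^2/(2\rho^2)}\ge0.8$. Then $\|a-b\|\le24\rho$. Replacing one $y_l$ by an arbitrary vector changes $a$ by at most $375\rho/N$ in norm.*

*Proof:* More than $3/4$ of the vectors are within $3\rho$ of $b$, and the same holds on every prefix. Call these vectors near. Each has weight at least $1/4$, so the total weight is always at least $3N/16$.

A replacement changes every other weight by at most $1/N$ and the total by at most $3/2$. So the new total is at least $N/6$. The normalized weights are at most $8/(3N)$ before the replacement and at most $3/N$ after it. For an unchanged vector, they differ by at most $33/N^2$.

Suppose a vector has positive weight at time $r$, in either collection. It is then within $6\rho$ of more than $N/2-1$ original vectors, and one of these is near. So its first $r$ coordinates are within $9\rho$ of those of $b$.

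Let $\tilde y_l$ be $y_l-b$, with all coordinates zeroed from the first time the prefix norm exceeds $9\rho$. Then $\|\tilde y_l\|\le9\rho$, and in both collections $a_r-b_r$ is the weighted average of the $\tilde y_{l,r}$. The triangle inequality bounds $\|a-b\|$ by $(8/3)\cdot9\rho$. It bounds the change in $a$ by $(33+3+3)\cdot9\rho/N$. ∎

The third tool is the generalization theorem for differential privacy, stated here for averages.

**Theorem III.5** (Bassily et al. [23])**.** *Let $0<\varepsilon_0<1/3$, $0<\delta_0<\varepsilon_0/4$ and $N\ge\varepsilon_0^{-2}\log(4\varepsilon_0/\delta_0)$. Suppose an $(\varepsilon_0,\delta_0)$-differentially private algorithm receives $N$ independent samples from $\pi$ and outputs a function $f:X\to[0,1]$. Then the sample mean of $f$ is within $18\varepsilon_0$ of $\mathbb E_\pi f$, except with probability $\delta_0/\varepsilon_0$.*

*Proof of Theorem III.2:* Set $L=\lceil\log_4u\rceil$, $A=Hu^6/\varepsilon'^2$, $\kappa=1/200$, and
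$$B_j=A^{2/3}\,2^{4^j},\qquad N_j=\big\lceil u^2\sqrt{B_{j+1}}\,\big\rceil,\qquad\rho_j=125^{\,j-L}\gamma/50 .$$
These satisfy $B_j^2=A\sqrt{B_{j+1}}$, $B_1\ge u^4$ and $B_{L+1}\ge k$.

The curator keeps distributions $\pi_1,\dots,\pi_L$ on $X$, initially uniform, and works in *epochs*. At the start of an epoch, for each $j$, it draws panel $j$ as $N_j$ independent samples from $\pi_j$ and sets a counter $m_j=0$.

Each session has a *level*, which starts at $L$ and never increases. A step of a session proceeds as follows. All vectors range over that session's steps, including the current one.

1. Put $a^0=\mu(x)$.
2. For $j=1,2,\dots$ up to the session's level, put
$$K(z)=\exp\big(-\|\mu(z)-a^{j-1}\|^2/(2\rho_j^2)\big).$$
Let $S_j$ be the average of $1-K(z)$ over panel $j$, and run the *level-$j$ test*, $\mathrm{Test}(20S_j-3)$.
   - If it fires, store the *level-$j$ record* $(\mu(\cdot),a^{j-1})$, add one to $m_j$, lower the session's level to $j-1$, and leave the loop.
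   - Otherwise, extend $a^j$ by one coordinate. The vector $a^j$ is the $\rho_j$-robust mean of the vectors $\mu(z)$ for $z$ in panel $j$.
3. Draw a sign whose mean is the current coordinate of $a^l$, where $l$ is now the session's level.
4. For $j=1,\dots,L$, run the *end test* $\mathrm{Test}(4m_j/B_j-5)$. At the first one that fires, end the epoch with an update of $\pi_j$.

The update uses random Fourier features [21]. For each level-$j$ record $(\mu(\cdot),b)$, draw a standard Gaussian vector $\xi$ and a uniform phase $\phi\in[0,2\pi)$. Put $\psi(y)=\cos(\langle\xi,y\rangle/\rho_j+\phi)$, and draw a *label* $\chi=\pm1$ with mean $\psi(b)/2$. Then set
$$G(z)=\frac1{2B_j}\sum_{\text{records}}\chi\,\psi(\mu(z)),\qquad\pi_j^{\rm new}(z)\propto\pi_j(z)\,e^{\kappa G(z)} .$$
Afterwards, discard all records, send every open session to level 0, and begin a new epoch. So a session of positive level always began in the current epoch.

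The Gaussian characteristic function shows that, for a record with kernel $K$,
$$\mathbb E\big[\chi\,\psi(\mu(z))\big]=K(z)/4 .\tag{3}$$

Call a probability *negligible* if it is at most $(stu)^{O(1)}e^{-u}$. There are at most $st$ steps. For large $C_0$, each union of negligible events below has probability at most $\beta/(100k)$.

Except with negligible probability, no test errs. This is true in every hybrid and for any fixed panels. When no test errs:

- $S_j<0.2$ whenever $a^j$ is extended, so Lemma III.4 applies with $b=a^{j-1}$;
- $S_j>0.1$ whenever a level-$j$ record is stored;
- $m_j\le2B_j$ always, and $m_j>B_j$ at an update of $\pi_j$.

*Faithfulness:* Suppose no test errs. By Lemma III.4 and induction on $j$,
$$\|a^j-\mu(x)\|\le25\rho_j\tag{4}$$
over the steps at which $a^j$ is defined. Every session therefore has $\|\nu-\mu(x)\|\le\sum_j25\rho_j\le\gamma$. The curator is close, so Proposition II.6 gives faithfulness and (2).

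*The number of epochs:* Let $\bar K$ be the average of the kernels $K$ of an epoch's level-$j$ records, or 0 if there are none. The first claim says that the analysts cannot tailor their queries to a panel.

**Claim III.6.** *Except with negligible probability, for every epoch and every $j$, the average of $\bar K$ over panel $j$ is within $0.02$ of $\mathbb E_{\pi_j}\bar K$.*

*Proof:* Fix $x$, the adversary, the history before the epoch, and the other panels. Regard the epoch, excluding its update, as an algorithm whose input is panel $j$. Its history consists of the messages, signs and test outcomes. This history determines $\bar K$, because $a^{j-1}$ does not involve panel $j$.

Replace one member of the panel. When no test errs, each $a^j$ changes by at most $375\rho_j/N_j$. On a fixed history, only three families of draws are affected.

- *Level-$j$ tests.* Their arguments change by at most $20/N_j$, and at most $2B_j$ fire.
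- *Level-$(j+1)$ tests, if $j<L$.* The function $e^{-y^2/2}$ is 1-Lipschitz, so their arguments change by at most $20\cdot375\rho_j/(N_j\rho_{j+1})=60/N_j$. At most $2B_{j+1}$ fire.
- *Signs drawn at level $j$.* If $j<L$, a session reaches level $j$ only by storing a level-$(j+1)$ record. If $j=L$, we use $k\le B_{L+1}$. In both cases at most $2B_{j+1}$ sessions are involved.

By Lemma III.3 and (1), the total cost is $O(u^2B_{j+1}/N_j^2)=O(u^{-2})$, except with negligible probability. By Lemma II.4, the algorithm is $(10^{-3},\delta_0)$-differentially private for a negligible $\delta_0\ge e^{-u}$.

Conditionally on what we fixed, the panel is an independent sample from $\pi_j$. Apply Theorem III.5, and take a union bound over epochs and levels. ∎

**Claim III.7.** *Except with negligible probability, there are at most $E=O(LH)$ epochs.*

*Proof:* Consider an update of $\pi_j$. Every record has $S_j>0.1$, so Claim III.6 gives $\mathbb E_{\pi_j}\bar K\le0.92$. By (4), every record has $\|\mu(x)-a^{j-1}\|\le\rho_j/5$, so $\bar K(x)\ge0.98$.

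Since $m_j>B_j$, (3) shows that $G(x)-\mathbb E_{\pi_j}G$ has mean at least $0.06/8$ over the draws of the update. It is a sum of at most $2B_j$ independent terms, each of absolute value at most $1/B_j$. By Hoeffding's inequality it is at least $\kappa$, except with probability $e^{-\Omega(B_j)}$.

Since $|G|\le1$, Hoeffding's lemma shows that $\ln\pi_j(x)$ increases by
$$\kappa G(x)-\ln\mathbb E_{\pi_j}e^{\kappa G}\ge\kappa\big(G(x)-\mathbb E_{\pi_j}G\big)-\kappa^2/2\ge\kappa^2/2 .$$
Now $\ln\pi_j(x)$ starts at $-H$ or above and is never positive. So each $\pi_j$ is updated at most $2H/\kappa^2$ times. ∎

*Privacy of the analysts:* Fix $x$, an ID $i$, an adversary, and two strategies for analyst $i$. Draw in advance a seed containing the coins of these strategies and all the randomness the curator will use for session $i$. This covers its level tests, signs, features and labels. The seed has the same law under both strategies.

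Let the history consist of the seed, the adversary's coins, the panels, the end tests, and all draws belonging to other sessions. It determines the adversary's view. Under either strategy it also determines everything that happens in session $i$.

On a fixed history, the draws of the other sessions follow the same rules under both strategies. They depend only on $x$, the panels, the epoch boundaries and each session's own past. So only two families of draws are affected. To bound their costs, note that session $i$ stores at most one record per level in its lifetime.

- *Members of panel $j$.* Under either strategy, session $i$ contributes at most $\kappa/(2B_j)$ in absolute value to each unnormalized log-weight of $\pi_j$. So each of the at most $EN_j$ draws has $|\ell_r|\le1/B_j$.
- *End tests for $j$.* Their arguments differ by at most $4/B_j$, and at most $E$ fire.

Except with negligible probability, the total cost is
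$$O\Big(\sum_{j=1}^L\frac{(E+u)(N_j+u^2)}{B_j^2}\Big)=O\Big(\frac{L(E+u)u^2}{A}\Big)=O\Big(\frac{\varepsilon'^2}{u^2}\Big).$$
For large $C_0$ this is at most $\varepsilon'^2/(9u)$. Lemma II.4, applied in both directions, gives $(\varepsilon',\beta)$ one-to-many privacy.

*Privacy of the data:* Fix adjacent $x,x'$, and now let the history contain every draw. The distributions $\pi_j$ and the vectors $a^j$ with $j\ge1$ are functions of this history. So the database affects only three families of draws. Assume that (2) holds and that none of the negligible events above occurs.

- *Level-1 tests.* Their arguments differ by at most $20D/\rho_1$, which is at most $1/u$ by the hypothesis on $\varepsilon^*$. At most $2B_1E$ fire.
- *Labels of level-1 records.* There are at most $2B_1E$ of them. Except with negligible probability, each has $|\langle\xi,\mu(x)-\mu(x')\rangle|\le\sqrt{2u}\,D$. By (1), each then has $|\ell_r|\le\sqrt{2u}\,D/\rho_1$.
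- *Signs drawn at level 0.* At most $(2B_1+W)E$ sessions reach level 0. In each of them the drifts differ by at most $D$ in norm.

By Lemma III.3 and (1), the total cost is
$$v=O\big(u^2D^2B_1E/\rho_1^2+D^2WE\big).$$
Here $D^2=100\varepsilon^2u$, $B_1=16H^{2/3}u^4/\varepsilon'^{4/3}$ and $E=O(H\log u)$. Since $125^{L-1}\le u^{3.49}$, we also have $\rho_1^{-2}=O(c\,u^{7.98}/\varepsilon'^2)$. Therefore
$$v=O\big(\varepsilon^2c\,H^{5/3}u^{15}/\varepsilon'^{10/3}+\varepsilon^2u^2HW\big).$$
For large $C$ we get $3\sqrt{uv}\le\varepsilon^*$. The exceptional events, together with the term $e^{-u}$ in Lemma II.4, contribute at most $\beta+3k\delta/\varepsilon$. That lemma completes the proof. ∎

## IV. Open Problems

*The Price of Collusion:* When both kinds of analyst privacy are required and concurrency is at most $n^{2/3}$, the best overhead lies between $n^{1/2}$ and $n^{5/6}$, up to logarithmic factors. We do not know the right exponent.

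*Unbounded Concurrency:* Theorem III.2 uses the bound $W$ only because it sends open sessions to the real database at the end of each epoch. Can the gradual corrections of Section II be made private for the sessions, so that this restriction disappears?

*Running Time:* Both curators enumerate all databases. Under cryptographic assumptions, Ullman's hardness result [25] rules out a general compiler that runs in time polynomial in $n$ and $\log|\mathcal U|$. Which classes of mechanisms can be compiled in time polynomial in $n$ and $|\mathcal U|$?
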